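# What Incremental Divergence Minimization Guarantees for Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2025) tune sequential Monte Carlo (SMC) samplers by minimizing a sum of exclusive incremental Kullback–Leibler (KL) divergences. We determine how much accuracy the value of this objective can certify. Consider fixed kernels with $L^2$ relaxation time at most $\tau$, a population objective of at most $\delta$, and $N$ particles resampled multinomially every $k$ steps. We prove that the worst-case mean absolute relative error of the normalizing constant estimate is, up to universal constants,
$$
\min\Big\{1,\ \tau\delta+\sqrt{\tau\delta\,\min\{1,(1+\tau/k)/N\}}\Big\}.
$$
The upper bound does not depend on the horizon and allows weights of infinite variance. The lower bounds come from two-state models. The term $\tau\delta$ persists, in the worst case, for every $N$ and every unbiased resampling rule. We also derive the exact data-processing inequality, uniformly over horizons, for the path divergence that motivates the objective. A bound $\delta$ on this divergence keeps the total variation distance away from one if and only if $\delta<1$.

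## 1 Introduction

Sequential Monte Carlo (SMC; Del Moral et al., 2006) samplers and annealed importance sampling (AIS; Neal, 2001) estimate normalizing constants by moving weighted particles through a sequence of distributions. Their kernels can be tuned one step at a time, by minimizing the expected negative logarithm of each incremental weight. Annealed flow transport uses this criterion to train flows (Arbel et al., 2021; Matthews et al., 2022), and Kim et al. (2025) use it to tune unadjusted Langevin kernels. The latter motivate it through a new path divergence, and prove that this divergence vanishes exactly when proposal and target agree. That leaves open what a small but positive objective says about the resulting estimate.

Available error bounds use other information. They assume bounded potentials and strong mixing (Cérou et al., 2011), idealized mixing (Syed et al., 2024), or bounded incremental $\chi^2$-divergences (Le Fay et al., 2026). Golowich et al. (2026) allow heavy-tailed errors in the intermediate targets, under conditions on the exact look-ahead functions. For AIS, Guo et al. (2025) use the Wasserstein action of the annealing path, while Patel et al. (2026) use drift and minorization conditions. The exclusive KL objective controls no moment of the weights of order greater than one, so it does not fit into the usual variance analysis.

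In this work, we characterize the guarantee that the objective provides.

1. For fixed kernels with relaxation time at most $\tau$ and objective at most $\delta$, we bound the error of SMC with no further assumption on the weights (Theorem 1). Adaptive resampling times and unadjusted kernels are allowed.
2. We show that this bound is optimal in all four parameters for periodic multinomial resampling (Theorem 2). For $\tau\delta\le1$, the worst-case error has order $\sqrt{\tau\delta}$ with one particle, and at least order $\tau\delta$ with any number of particles.
3. We find the least path divergence, over all horizons, that is compatible with given target and proposal probabilities of an event (Theorem 3). This gives a sharp quantitative form of Proposition 1 of Kim et al. (2025).

Our results concern the population objective and a run whose kernels are frozen after tuning. The hard models may depend on $N$, so the lower bounds do not contradict the consistency of SMC on a fixed model.

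## 2 Background

**Notation.** We write $\mathrm{D_{KL}}(\mu,\nu)=\int\log(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\mu$, $\mu(f)=\int f\,\mathrm d\mu$, and $\|f\|_\mu=\mu(f^2)^{1/2}$. For a kernel $K$, let $KF(x)=\int F(x,y)K(x,\mathrm dy)$. Total variation is $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. All spaces are standard Borel, $0^0=1$, and $\lesssim$ hides a universal constant.

### 2.1 SMC Samplers

A *model* consists of distributions $\pi_0,\dots,\pi_T$, forward kernels $K_t$, and backward kernels $L_{t-1}$. Set
$$
\mu_t(\mathrm dx,\mathrm dy)=\pi_{t-1}(\mathrm dx)K_t(x,\mathrm dy),\qquad
\nu_t(\mathrm dx,\mathrm dy)=\pi_t(\mathrm dy)L_{t-1}(y,\mathrm dx).
$$
We assume that these measures are equivalent, and call $g_t=\mathrm d\nu_t/\mathrm d\mu_t$ the normalized potential. An implementation uses $(Z_t/Z_{t-1})g_t$, where $Z_t$ normalizes $\pi_t$ and $Z_0=1$. This scaling does not affect relative errors.

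The sampler starts with $N$ independent particles $x_0^n\sim\pi_0$ of weight $W_0^n=1/N$. A tilde denotes the state after optional resampling. At step $t$, it draws independently and reweights:
$$
x_t^n\sim K_t(\tilde x_{t-1}^n,\cdot),\qquad W_t^n=\tilde W_{t-1}^n\,g_t(\tilde x_{t-1}^n,x_t^n).
$$
Then $\bar Z_t=\sum_nW_t^n$ equals $\widehat Z_t/Z_t$. We study
$$
\mathrm{Err}=\mathbb E|\bar Z_T-1|.
$$

At times $1\le t<T$, the sampler may decide from its history to resample. Particle $n$ then receives $O^n$ offspring, with $\sum_nO^n=N$, and each offspring has weight $\bar Z_t/N$. Put $\bar w^n=W_t^n/\bar Z_t$. We always require *unbiasedness*: given the history, $\mathbb EO^n=N\bar w^n$. Induction gives
$$
\mathbb E\sum_nW_t^nf(x_t^n)=\mathbb E\sum_n\tilde W_t^nf(\tilde x_t^n)=\pi_t(f),\qquad
\mathbb E\sum_n\tilde W_{t-1}^nF(\tilde x_{t-1}^n,x_t^n)=\mu_t(F).\tag{1}
$$
In particular, $\mathrm{Err}=2\,\mathbb E(1-\bar Z_T)_+$, so a large error always entails underestimation.

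For $k\in\{1,2,\dots,\infty\}$, a rule is *$k$-admissible* if it resamples only at multiples of $k$ and, given the history,
$$
\operatorname{Var}\Big(\sum_nO^nb_n\Big)\le2N\sum_n\bar w^nb_n^2\quad\text{for all }b\in\mathbb R^N.\tag{2}
$$
Condition (2) holds if the counts are pairwise nonpositively correlated and $\operatorname{Var}O^n\le N\bar w^n$. Indeed, the left side equals $-\frac12\sum_{i\ne n}\operatorname{Cov}(O^i,O^n)(b_i-b_n)^2$, which is then at most $2\sum_n b_n^2\operatorname{Var}O^n$. This covers multinomial resampling and the SSP scheme of Gerber et al. (2019). The adaptive SSP rule of Kim et al. (2025) is thus $1$-admissible, and $k=\infty$ is AIS.

### 2.2 Two Adaptation Objectives

The quantity minimized step by step during tuning is
$$
\mathcal J=\sum_{t=1}^T\varepsilon_t,\qquad\varepsilon_t=\mathrm{D_{KL}}(\mu_t,\nu_t)=\mu_t(-\log g_t).
$$
Let $Q$ be the path law generated forward from $\pi_0$, and $P$ the path law generated backward from $\pi_T$. The path divergence of Kim et al. (2025), defined for any two sequences of conditional kernels, is
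$$
\mathrm{D_{path}}(P,Q)=\mathrm{D_{KL}}(Q_0,P_0)+\sum_{t=1}^T\mathbb E_P\,\mathrm{D_{KL}}(Q_{t\mid0:t-1},P_{t\mid0:t-1}).
$$

The two are linked by the look-ahead functions $\psi_t=\mathrm dP_t/\mathrm d\pi_t$, where $P_t$ is the time-$t$ marginal of $P$. These satisfy $\psi_T=1$ and $\psi_{t-1}=K_t(g_t\psi_t)$. Consequently (cf. Del Moral, 2004),
$$
\mathbb E[\bar Z_T\mid\text{history up to time }t,\text{ including resampling}]=\sum_n\tilde W_t^n\psi_t(\tilde x_t^n).\tag{3}
$$
The forward kernel of $P$ is $K_t(x,\mathrm dy)\,g_t(x,y)\psi_t(y)/\psi_{t-1}(x)$. If the model is *locally normalized*, meaning $K_tg_t=1$ for all $t$, then $\psi_t=1$ and $\mathcal J=\mathrm{D_{path}}(P,Q)$. Kim et al. (2025) pass from one objective to the other without the look-ahead factors. In general the two differ (Remark 2), so we analyze both.

## 3 Analysis of the Adaptation Objectives

### 3.1 Worst-Case Error Given the Incremental KL Objective

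We measure mixing by contraction of variance.

**Assumption 1.** Let $\tau\ge1$ and $\rho=1-1/\tau$. At each step $t$, at least one of the following holds for all bounded $f$:

- **(a)** $\operatorname{Var}_{\pi_{t-1}}(K_tf)\le\rho^2\operatorname{Var}_{\pi_{t-1}K_t}(f)$.
- **(b)** $K_t$ is $\pi_t$-invariant, $L_{t-1}$ is its time reversal, and $\operatorname{Var}_{\pi_t}(K_tf)\le\rho^2\operatorname{Var}_{\pi_t}(f)$.

Condition (a) requires no invariance and suits unadjusted kernels (§4.1). For reversible adjusted kernels, the inequality in (b) says that the absolute spectral gap is at least $1/\tau$. Throughout, let
$$
\kappa=\min\Big\{1,\frac{1+\tau/k}{N}\Big\}.
$$

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal J\le\delta$. For every $T$, $N$, and $k$-admissible resampling rule,*
$$
\mathrm{Err}\lesssim\min\big\{1,\ \tau\delta+\sqrt{\tau\delta\kappa}\big\}.
$$

*Proof.* See Appendix A.

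Neither term can be improved.

**Theorem 2.** *Fix $\tau\ge1$, $\delta>0$, and $N\ge1$. Each statement below holds for some two-state model with $\mathcal J\le\delta$.*

1. *The model follows a geometric annealing path and satisfies both (a) and (b). Every unbiased resampling rule has $\mathrm{Err}\gtrsim\min\{1,\tau\delta\}$.*
2. *Provided $\tau\ge2$, the model satisfies (a) and has $1/2\le g_t\le16$. Every unbiased resampling rule has $\mathrm{Err}\gtrsim\min\{1,\tau\delta\}$.*
3. *The model satisfies both (a) and (b). For every $k$, multinomial resampling at all multiples of $k$ has $\mathrm{Err}\gtrsim\sqrt{\kappa\min\{1,\tau\delta\}}$.*

*Proof.* See Appendix B.

The larger of the bounds in parts 1 and 3 matches Theorem 1, which proves the formula in the abstract. The objective therefore certifies a small error only when $\tau\delta$ is small, and in that regime one particle is already accurate. More particles can at best square the one-particle guarantee. Moreover, resampling multinomially at every step cancels the worst-case benefit of the first $\tau$ particles.

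**Other Incremental Divergences.** One might attribute the term $\tau\delta$ to the direction of the KL divergence. Part 2 rules this out for $\tau\ge2$. Its potentials lie in a fixed compact subset of $(0,\infty)$. By Taylor's theorem, every $f$-divergence between $\mu_t$ and $\nu_t$ with $f\in C^2(0,\infty)$ is then at most $C_f\varepsilon_t$. The same floor thus applies, with a constant depending on $f$, to sums of inclusive KL, $\chi^2$, or squared Hellinger divergences.

**Remark 1.** Without any mixing assumption, Theorem 1 holds with $\tau$ replaced by $T$ (Appendix A.4). The resulting term $T\delta$ is sharp, since the model in part 1 has $\lfloor\tau\rfloor$ steps.

### 3.2 Exact Data-Processing Inequality for the Path Divergence

Unlike $\mathcal J$, the path divergence controls the distance between $P$ and $Q$ uniformly over horizons without a mixing assumption. For $0<p<q<1$, let $u>0$ solve
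$$
\int_u^{u/p}\frac{e^{-w}}{w}\,\mathrm dw=\log\frac1q.\tag{4}
$$
The solution exists and is unique, since the integral equals $\int_1^{1/p}e^{-us}s^{-1}\mathrm ds$ and decreases strictly from $\log(1/p)$ to $0$. Define
$$
\mathrm d_\star(p,q)=1-e^{-u}-p\,(1-e^{-u/p}).
$$

**Theorem 3.** *Let $0<p<q<1$. If an event $B$ has $P(B)=p$ and $Q(B)=q$, then*
$$
\mathrm{D_{path}}(P,Q)\ge\mathrm d_\star(p,q).
$$
*Conversely, there are mutually absolutely continuous two-state Markov chains, with a common initial law, such that $P(x_T=1)=p$, $Q(x_T=1)=q$, and $\mathrm{D_{path}}(P,Q)\to\mathrm d_\star(p,q)$ as $T\to\infty$.*

*Proof.* See Appendix C.

Notice that $\mathrm d_\star<1$, however far apart $p$ and $q$ are. Let $\Psi(\delta)$ be the supremum of $\mathrm{TV}(P,Q)$ over all horizons and all pairs with $\mathrm{D_{path}}(P,Q)\le\delta$.

**Corollary 1.** *For $1/2\le\delta<1$,*
$$
\Psi(\delta)=\exp\Big(-\int_{\log\frac1{1-\delta}}^\infty\frac{e^{-w}}w\,\mathrm dw\Big).
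$$
*Moreover, $\Psi(\delta)<1$ if and only if $\delta<1$.*

For example, $\Psi(1/2)\approx0.685$, whereas a KL divergence of $1/2$ forces $\mathrm{TV}\le1/2$. The bound passes to the particle system with no loss.

**Corollary 2.** *In a locally normalized model with $\mathcal J\le\delta$, every $N$ and every unbiased resampling rule satisfy $\mathrm{Err}\le2\Psi(\delta)$. For $\delta\ge1/2$, this is the exact supremum of the error, already over samplers with $N=1$.*

Both corollaries are proved in Appendix C.3.

**Relation with Hellinger Chain Inequalities.** The approximate chain rule for squared Hellinger distance (Jayram, 2009; Foster et al., 2024) already implies $\mathrm{TV}(P,Q)^2\lesssim\mathrm{D_{path}}(P,Q)$. Theorem 3 identifies the exact boundary, and with it the threshold at one nat. For the ordinary KL divergence, the sharp relation with total variation is due to Fedotov et al. (2003) and has no finite threshold.

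## 4 Applications

### 4.1 SMC with Langevin Monte Carlo

Consider $K_t(x,\cdot)=\mathcal N(x+h_t\nabla\log\pi_t(x),2h_t\mathrm I_d)$, with any backward kernels allowed in §2.1. These include the time-correct kernels of Kim et al. (2025).

**Corollary 3.** *Suppose each $\pi_t$ satisfies $\operatorname{Var}_{\pi_t}f\le C\,\pi_t(|\nabla f|^2)$, each map $x\mapsto x+h_t\nabla\log\pi_t(x)$ is $\Lambda$-Lipschitz, and $h_t\ge h>0$. Then Theorem 1 holds with $\tau=2+C\Lambda^2/h$.*

*Proof.* We use the standard contraction argument for Gaussian noise (cf. Chen et al., 2022). Differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$
|\nabla K_tf(x)|^2\le\frac{\Lambda^2}{2h}\operatorname{Var}_{K_t(x,\cdot)}(f).
$$
Put $c=C\Lambda^2/(2h)$. The Poincaré inequality and the law of total variance yield
$$
\operatorname{Var}_{\pi_{t-1}}(K_tf)\le c\,\big\{\operatorname{Var}_{\pi_{t-1}K_t}(f)-\operatorname{Var}_{\pi_{t-1}}(K_tf)\big\}.
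$$
Since $c/(1+c)\le(1-1/(2+2c))^2$, condition (a) follows. ∎

### 4.2 SMC with Kinetic Langevin Monte Carlo

The kinetic kernel refreshes the momentum from $v_{t-1}$ to $v_{t-1/2}$ and then takes a leapfrog step. The old position is a function of the new state, so (a) fails for every finite $\tau$. Remark 1 still applies.

Here the objective also carries no information about one of the tuning parameters. Refreshment is reversible for the standard Gaussian density $\mathcal N$, so the normalized potential of Kim et al. (2025, §4.2) reduces to
$$
g_t=\frac{\pi_t(x_t)\,\mathcal N(v_t)}{\pi_{t-1}(x_{t-1})\,\mathcal N(v_{t-1/2})}.
$$
This is a function of $(x_{t-1},v_{t-1/2})$, whose law under $\mu_t$ is $\pi_{t-1}\otimes\mathcal N$. Hence $\mathcal J$ does not depend on the refreshment rates.

## 5 Conclusions

We determined, up to universal constants, the worst-case error of SMC with periodic multinomial resampling, given its incremental KL objective and relaxation time. We also determined the exact data-processing inequality for the path divergence. The first result suggests judging a tuned sampler by $\tau\mathcal J$ instead of $\mathcal J$ alone. Our lower bounds use two-state kernels, and it remains open how much better the guarantee can be for Langevin kernels on smooth log-concave targets.

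## A Theoretical Analysis of the Upper Bound

Write $\eta=\tau\delta$ and $a_t=\sqrt{\varepsilon_t}$. The look-ahead functions need not be square integrable. We replace them by bounded functions, obtained by clipping the Poisson-equation recursion behind martingale approximation (Gordin, 1969). Clipping lowers a quadratic energy, and that decrease pays for the error it introduces.

### A.1 A Bounded Substitute for the Look-Ahead (Lemma 1)

**Lemma 1.** *Under the hypotheses of Theorem 1, there are functions $\varphi_t$, with $|\varphi_t|\le1/2$ and $\varphi_T=0$, such that*
$$
g_t(x,y)\,(1+\varphi_t(y))=1+\varphi_{t-1}(x)+D_t(x,y)+R_t(x,y),\tag{5}
$$
*where $K_tD_t=0$ and $|D_t|\le3$. Writing $v_t=\|\varphi_t\|_{\pi_t}$, we have*
$$
v_0^2+|\pi_0(\varphi_0)|+\sum_t\|D_t\|_{\mu_t}^2\le27\eta,\qquad\sum_t\mu_t(|R_t|)\le74\eta,\tag{6}
$$
$$
\sum_tv_t^2\le9\tau\eta,\qquad\sum_{t\in\{k,2k,\dots\}}v_t^2\le9\eta\,(1+\tau/k).\tag{7}
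$$

*Proof.* Let $\chi(z)=z-1-\log z$, so that $\mu_t(\chi(g_t))=\varepsilon_t$. For $z>0$,
$$
\min\{z-1,1\}^2\le4\chi(z),\qquad(z-2)_+\le2\chi(z),\qquad(\sqrt z-1)^2\le\chi(z).
$$
The first two inequalities follow by integrating $\chi'(z)=(z-1)/z$. The third follows from $\chi(z)-(\sqrt z-1)^2=2\chi(\sqrt z)$.

Split $g_t-1=f_t+e_t$, where $f_t=\min\{g_t-1,1\}$ and $e_t=(g_t-2)_+$. Then
$$
\|f_t\|_{\mu_t}\le2a_t,\qquad\mu_t(e_t)\le2\varepsilon_t.\tag{8}
$$
Writing a bounded function as $F=\sqrt{g_t}F+(1-\sqrt{g_t})F$ also gives
$$
\|F\|_{\mu_t}\le\|F\|_{\nu_t}+a_t\sup|F|.\tag{9}
$$

*Construction.* Starting from $\varphi_T=0$, define backward in time
$$
F_t(x,y)=f_t(x,y)+\varphi_t(y),\qquad D_t=F_t-K_tF_t,\qquad u_{t-1}=K_tF_t-\mu_t(F_t).
$$
Let $\varphi_{t-1}$ be $u_{t-1}$ clipped to $[-1/2,1/2]$, and let (5) define $R_t$. Put $\ell_t=\pi_t(|u_t-\varphi_t|)$, with $\ell_T=0$. Since $\pi_t(u_t)=0$, we have $|\pi_t(\varphi_t)|\le\ell_t$.

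*Contraction.* The standard deviation of $K_t\varphi_t$ under $\pi_{t-1}$ is at most $\rho v_t+a_t$. Under (a), this follows by applying (9) to $\varphi_t(y)$. Under (b), the first marginal of $\nu_t$ is $\pi_t$, and we apply (9) to $K_t\varphi_t(x)-\pi_t(\varphi_t)$. Together with (8), this yields
$$
v_{t-1}\le\|u_{t-1}\|_{\pi_{t-1}}\le\rho v_t+3a_t.
$$
Iterating and using Cauchy–Schwarz,
$$
v_t^2\le9\tau\sum_{s>t}\rho^{s-t-1}\varepsilon_s.
$$
Summing over $t$ proves (7), since $(1-\rho^k)^{-1}\le(1-e^{-k/\tau})^{-1}\le1+\tau/k$. It follows that
$$
\sum_ta_tv_t\le3\eta,\qquad\sum_ta_tv_{t-1}\le3\eta.\tag{10}
$$

*Energy.* By the law of total variance, (8), and (9),
$$
\|u_{t-1}\|_{\pi_{t-1}}^2+\|D_t\|_{\mu_t}^2=\operatorname{Var}_{\mu_t}(F_t)\le(v_t+3a_t)^2.
$$
Clipping at $1/2$ gives $u_{t-1}^2\ge\varphi_{t-1}^2+|u_{t-1}-\varphi_{t-1}|$ pointwise. Hence
$$
v_{t-1}^2+\ell_{t-1}+\|D_t\|_{\mu_t}^2\le v_t^2+6a_tv_t+9\varepsilon_t.
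$$
Telescoping and using (10),
$$
v_0^2+\sum_t\ell_t+\sum_t\|D_t\|_{\mu_t}^2\le27\eta.
$$
This proves the first bound in (6).

*Remainder.* Let $\Xi_t=e_t(1+\varphi_t(y))+f_t\varphi_t(y)$, so that $g_t(1+\varphi_t)=1+F_t+\Xi_t$. Integrating against $\mu_t$ gives $\mu_t(F_t)=\pi_t(\varphi_t)-\mu_t(\Xi_t)$. Therefore
$$
R_t=(u_{t-1}-\varphi_{t-1})+\pi_t(\varphi_t)+\Xi_t-\mu_t(\Xi_t).
$$
By (8) and (9), $\mu_t(|\Xi_t|)\le4\varepsilon_t+2a_tv_t$, and these terms sum to at most $10\eta$. Thus $\sum_t\mu_t(|R_t|)\le2\cdot27\eta+2\cdot10\eta$. ∎

We now apply this decomposition to the particles. Set
$$
Y_t^n=W_t^n(1+\varphi_t(x_t^n)),\qquad M_t=\sum_nY_t^n,\qquad\Delta_t=\tilde M_t-M_t.
$$
Then $M_T=\bar Z_T$ and $\bar Z_t\le2M_t$. The resampling increment $\Delta_t$ has conditional mean zero. By (5),
$$
Y_t^n-\tilde Y_{t-1}^n=d_t^n+r_t^n,\qquad d_t^n=\tilde W_{t-1}^nD_t,\quad r_t^n=\tilde W_{t-1}^nR_t,
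$$
where $D_t$ and $R_t$ are evaluated at $(\tilde x_{t-1}^n,x_t^n)$. Given the history before the moves, the $d_t^n$ are independent and centered. By (1) and (6), the total remainder $\mathsf R=\sum_{t,n}|r_t^n|$ satisfies $\mathbb E\mathsf R\le74\eta$.

### A.2 Resampling Noise (Lemma 2)

**Lemma 2.** *Under the hypotheses of Theorem 1, $\sum_t\mathbb E[\Delta_t^2/\bar Z_t]\lesssim\eta\kappa$.*

*Proof.* If resampling occurs at time $t$, then $\tilde M_t=\bar Z_t+(\bar Z_t/N)\sum_nO^n\varphi_t(x_t^n)$. By (2) and (1), $\mathbb E[\Delta_t^2/\bar Z_t]\le2v_t^2/N$. Summing with (7) gives the bound $18\eta(1+\tau/k)/N$.

It remains to prove a bound independent of $N$. Let $S_t=M_t-\bar Z_t$ and $A_t=S_t^2/\bar Z_t$, and define $\tilde S_t$ and $\tilde A_t$ in the same way. Resampling preserves $\bar Z_t$, so $\mathbb E(\tilde A_t-A_t)=\mathbb E[\Delta_t^2/\bar Z_t]$. Since $A_T=0$ and $\tilde A_0\ge0$,
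$$
\sum_t\mathbb E[\Delta_t^2/\bar Z_t]\le\sum_{t=1}^T\mathbb E(\tilde A_{t-1}-A_t).\tag{11}
$$

Fix $t$ and put $c=\tilde S_{t-1}/\bar Z_{t-1}\in[-1/2,1/2]$. We have $A_t\ge2cS_t-c^2\bar Z_t$ and $\tilde A_{t-1}=2c\tilde S_{t-1}-c^2\bar Z_{t-1}$. Hence
$$
\tilde A_{t-1}-A_t\le-2c\,(M_t-\tilde M_{t-1})+(2c+c^2)(\bar Z_t-\bar Z_{t-1}).
$$
The first term has expectation at most $\mu_t(|R_t|)$, because $c$ is known before the moves. The second is at most $3|c|\sum_n\tilde W_{t-1}^n(|f_t|+e_t)$.

Jensen's inequality and (1) give $\mathbb E[c^2\bar Z_{t-1}]\le v_{t-1}^2$. By Cauchy–Schwarz and (8), the second term therefore has expectation at most $6a_tv_{t-1}+3\varepsilon_t$. By (6) and (10), the right side of (11) is at most $95\eta$. ∎

### A.3 Particles with Large Weights (Lemma 3)

The resampling times split the steps into *epochs*. In an epoch beginning at time $s$, every particle starts with weight $w=\bar Z_s/N$. Call a step of a particle *light* if the weight of that particle has not exceeded $6w$ earlier in the epoch, and *heavy* otherwise. This label is known before the step is taken. Therefore
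$$
U_t=\sum_{\text{light steps up to }t}d_s^n,\qquad H_t=\sum_{\text{heavy steps up to }t}d_s^n
$$
are centered martingales.

**Lemma 3.** *Under the hypotheses of Theorem 1, every stopping time $\sigma\le T$ satisfies $\mathbb E|H_\sigma|\lesssim\eta$.*

*Proof.* Let $j$ range over pairs consisting of an epoch and a particle, and let $w_j$ be the starting weight. Let $\mathsf s_j$ and $\mathsf r_j$ be the sums of $d_t^n$ and $|r_t^n|$ over the light steps of $j$. If its weight ever exceeds $6w_j$, let $y_j$ be its value of $Y$ at the first such time. Otherwise put $y_j=0$.

In the first case $y_j\ge3w_j$, while the starting value of $Y$ is at most $3w_j/2$. Thus
$$
3w_j/2\le y_j/2\le\mathsf s_j+\mathsf r_j.
$$
If $\mathsf r_j\ge\mathsf s_j$, then $y_j\le4\mathsf r_j$. Otherwise $\mathsf s_j\ge3w_j/4$, and $y_j\le4\mathsf s_j\le6\mathsf s_j^2/w_j$. Consequently,
$$
\sum_jy_j\le4\mathsf R+6\sum_j\mathsf s_j^2/w_j.
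$$

Expand the last sum one step at a time. The cross terms have conditional mean zero. They are integrable because a light increment is bounded by $18w_j$. A light step also satisfies $(d_t^n)^2/w_j\le6\tilde W_{t-1}^nD_t^2$. By (1) and (6),
$$
\mathbb E\sum_j\mathsf s_j^2/w_j\le6\sum_t\|D_t\|_{\mu_t}^2\lesssim\eta,
$$
and so $\mathbb E\sum_jy_j\lesssim\eta$.

Since $Y\ge0$, the sum of $d_t^n+r_t^n$ over the heavy steps of $j$ up to any time is at least $-y_j$. Hence $H_\sigma\ge-\sum_jy_j-\mathsf R$. Optional stopping gives $\mathbb EH_\sigma=0$, so $\mathbb E|H_\sigma|=2\,\mathbb E(-H_\sigma)_+\lesssim\eta$. ∎

### A.4 Proof of Theorem 1

Let $\sigma$ be the first time at which $M_t>2$, or $T$ if there is none. In either case $(1-M_T)_+\le|M_\sigma-1|$, so $\mathrm{Err}\le2\,\mathbb E|M_\sigma-1|$. Moreover,
$$
|M_\sigma-1|\le|M_0-1|+\Big|\sum_{t<\sigma}\Delta_t\Big|+|U_\sigma|+|H_\sigma|+\mathsf R.
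$$
The last two terms have expectation $\lesssim\eta$. By (6), the first has expectation at most
$$
|\pi_0(\varphi_0)|+v_0/\sqrt N\lesssim\eta+\sqrt{\eta/N}.
$$

For $t<\sigma$ we have $\bar Z_t\le4$, and the event $\{t<\sigma\}$ is known before resampling at time $t$. Orthogonality and Lemma 2 give
$$
\mathbb E\Big(\sum_{t<\sigma}\Delta_t\Big)^2\le4\sum_t\mathbb E[\Delta_t^2/\bar Z_t]\lesssim\eta\kappa.
$$
Every step $t\le\sigma$ belongs to an epoch that began before $\sigma$. A light step therefore has $\tilde W_{t-1}^n\le24/N$, and (1) yields
$$
\mathbb EU_\sigma^2\le\frac{24}N\sum_t\|D_t\|_{\mu_t}^2\lesssim\frac\eta N.
$$
Since $\kappa\ge1/N$ and $\mathrm{Err}\le2$, the theorem follows. ∎

For Remark 1, note that (a) always holds with $\rho=1$. The contraction step then gives $v_t^2\le9T\delta$, which implies (7) with $\tau=T$. Assumption 1 is used nowhere else.

## B Lower Bound Constructions

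Put $m=\lfloor\tau\rfloor\ge\tau/2$ and $\theta=\rho^2$. Since $(1-1/\tau)^{\tau-1}\ge e^{-1}$, we have $\theta^{m-1}\ge e^{-2}$.

Every kernel below stays put with probability $\theta$, and otherwise refreshes from a law that does not depend on the current state. Such a kernel satisfies (a). Indeed, $\pi_{t-1}K_t\ge\theta\pi_{t-1}$ implies
$$
\operatorname{Var}_{\pi_{t-1}}(K_tf)=\theta^2\operatorname{Var}_{\pi_{t-1}}(f)\le\theta\operatorname{Var}_{\pi_{t-1}K_t}(f).
$$

In parts 1 and 3, we take $K_t=L_{t-1}=\theta\,\mathrm{Id}+(1-\theta)\pi_t$. Then (b) also holds, $\varepsilon_t=\mathrm{D_{KL}}(\pi_{t-1},\pi_t)$, and
$$
P_{T-1}=\pi_T,\qquad P_{t-1}=\theta P_t+(1-\theta)\pi_t.\tag{12}
$$
We bound each KL divergence by the corresponding $\chi^2$-divergence.

### B.1 The Error Floor (Theorem 2, Parts 1 and 2)

Both examples place target mass on paths that the sampler is unlikely to propose, as in lower bounds for importance sampling (Chatterjee and Diaconis, 2018). Let $\pi_t=\mathrm{Bernoulli}(p_t)$, and let $B$ be the event that some initial particle equals $1$. By (3), $\mathbb E[\bar Z_T\mathbf 1_B]\ge P_0(1)$. Hence every unbiased rule satisfies
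$$
\mathrm{Err}\ge\mathbb E[(\bar Z_T-1)\mathbf 1_B]\ge P_0(1)-Np_0.\tag{13}
$$

**Part 1.** Take $T=m$ and
$$
p=\min\{1/2,m\delta/8\},\qquad p_t=pt^2/m^2\quad(1\le t\le m),\qquad p_0=p_1/(20N).
$$
A strictly increasing sequence of nondegenerate Bernoulli laws is a geometric annealing path, with temperatures affine in the log-odds. We have
$$
\varepsilon_t\le2(p_t-p_{t-1})^2/p_t\le8p/m^2,
$$
so $\mathcal J\le\delta$. By (12), $P_0(1)\ge\theta^{m-1}p$. Thus (13) gives
$$
\mathrm{Err}\ge(e^{-2}-1/20)\,p\gtrsim\min\{1,\tau\delta\}.
$$

**Part 2.** Let $\tau\ge2$, so that $\theta\ge1/4$, and put $p=\min\{1/2,m\delta/36\}$. Choose an integer $j_0$ with $2^{j_0}\ge2N$. Start from $p_0=2^{-j_0}p/m^2$ and double $p_t$ until it reaches $p/m^2$. Then continue through the values $pj^2/m^2$ for $j=2,\dots,m$.

Let $K_t$ refresh to the state $0$, and let $L_{t-1}$ be the conditional law of $x$ given $y$ under $\mu_t$. The potential then depends only on $y$:
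$$
g_t(1)=\frac{p_t}{\theta p_{t-1}}\in[1,16],\qquad g_t(0)=\frac{1-p_t}{1-\theta p_{t-1}}\in[1/2,1].
$$
Here $\varepsilon_t\le2(p_t-\theta p_{t-1})^2/p_t$. The doubling steps contribute at most $2\sum p_t\le4p/m^2$. Since $1-\theta\le2/m$, the step to $pj^2/m^2$ has $p_t-\theta p_{t-1}\le4pj/m^2$, and so contributes at most $32p/m^2$. Hence $\mathcal J\le36p/m\le\delta$.

Finally, $L_{t-1}(1,1)=1$ gives $P_0(1)\ge p$. By (13), $\mathrm{Err}\ge p/2$. ∎

**Remark 2.** Take $\delta=8/\tau$ in part 1 and let $\tau\to\infty$. Then $\mathcal J\to0$, but $P_0(1)-Q_0(1)\ge(e^{-2}-1/20)/2$. By Pinsker's inequality, $\mathrm{D_{path}}(P,Q)\ge\mathrm{D_{KL}}(Q_0,P_0)$ stays bounded away from zero.

### B.2 The Fluctuation Term (Theorem 2, Part 3)

Use the states $\pm1$, with $\pi_t(x)=(1+b_tx)/2$. Put $s=m-1$, $T=s+m$, and $b=\frac12\min\{1,\sqrt{m\delta}\}$. Let $b_t=0$ for $t\le s$, and $b_{s+j}=bj/m$ for $1\le j\le m$. Since
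$$
\varepsilon_t\le\frac{(b_t-b_{t-1})^2}{1-b_t^2},
$$
we have $\mathcal J\le4b^2/(3m)\le\delta$.

By (12), $P_s$ has mean $\beta\ge\theta^{m-1}b\ge e^{-2}b$, and so $\psi_s(x)=1+\beta x$. All weights equal $1/N$ up to time $s$. By (3) and Jensen's inequality,
$$
\mathrm{Err}\ge\beta\,\mathbb E|\bar x|,\qquad\bar x=\frac1N\sum_n\tilde x_s^n.\tag{14}
$$

Up to time $s$, the genealogy is independent of the states and of the refreshments. Let $A$ be the number of initial particles with descendants at time $s$. Let $\alpha_i$ be the fraction of particles that descend from initial particle $i$ without a refreshment.

Averaging over the refreshed values replaces $\bar x$ by $\sum_i\alpha_ix_0^i$. Khintchine's inequality states that $\mathbb E|\sum_i\alpha_ix_0^i|\ge(\sum_i\alpha_i^2/3)^{1/2}$ for fixed coefficients and independent uniform signs. Moreover, $\sum_i\alpha_i^2\ge(\sum_i\alpha_i)^2/A$, and $\sum_i\alpha_i$ has conditional mean $\theta^s\ge e^{-2}$ given the genealogy. Therefore
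$$
\mathbb E|\bar x|\ge e^{-2}\,\mathbb E[(3A)^{-1/2}]\ge e^{-2}\,(3\,\mathbb EA)^{-1/2}.\tag{15}
$$

We bound $\mathbb EA$ by the classical Wright–Fisher argument (cf. Jacob et al., 2015). Going backward through one resampling, $i\le N$ lineages have on average
$$
N\{1-(1-1/N)^i\}\le i-\binom i2\frac1N+\binom i3\frac1{N^2}\le i-\frac{i(i-1)}{3N}
$$
parents. Let $1+z_j$ be the expected number of lineages after $j$ such steps. Jensen's inequality gives $z_{j+1}\le z_j-z_j^2/(3N)$. Since $z_0<N$, taking reciprocals yields $z_j\le3N/(j+3)$, which is trivial if $z_j=0$.

There are $r=\lfloor s/k\rfloor$ resamplings, and $r+3\ge\max\{1,\tau/k\}$. Hence
$$
\mathbb EA\le1+\frac{6N}{1+\tau/k}\le\frac7\kappa.
$$
Together with (14) and (15), this gives $\mathrm{Err}\gtrsim b\sqrt\kappa$. ∎

## C Theoretical Analysis of the Path Divergence

### C.1 A One-Step Inequality (Lemma 4)

We follow the method of special functions for sharp martingale inequalities (Burkholder, 1984). Define
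$$
\xi(r)=r\log r-r+1,\qquad\operatorname{Ein}(u)=\int_0^u\frac{1-e^{-w}}w\,\mathrm dw.
$$
The function $\operatorname{Ein}$ is an increasing bijection of $[0,\infty)$, and $\operatorname{Ein}(u)\le u$. For $x\ge0$, set
$$
\omega(x)=\operatorname{Ein}^{-1}(\log\max\{x,1\}),\qquad V(x)=\omega(x)-1+e^{-\omega(x)}.
$$

**Lemma 4.** *The function $V$ is nonnegative and convex, and for all $x,r\ge0$,*
$$
V(xr)\le V(x)+\omega(x)(r-1)+\xi(r).\tag{16}
$$

*Proof.* Let $\zeta(w)=w/(1-e^{-w})$, which is increasing. For $x>1$ we have $x\omega'(x)=\zeta(\omega)$, and so
$$
V'(x)=\omega/x=\omega e^{-\operatorname{Ein}(\omega)}.
$$
The last expression starts from $0$ and increases in $\omega$, since its logarithmic derivative is $e^{-\omega}/\omega$. As $V=0$ on $[0,1]$, the function $V$ is nonnegative and convex.

With $\omega=\omega(x)$, the right side of (16) equals
$$
r(\log r+\omega-1)+e^{-\omega}=e^{-\omega}\xi(re^\omega)\ge0.
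$$
This settles the case $xr\le1$.

Now fix $y=xr>1$, and regard the right side as a function $\Gamma(x)$, with $r=y/x$. On $(0,1]$, $\Gamma(x)=\xi(y/x)$ is decreasing. For $x>1$, put
$$
z=\log r+\omega=\log y+\omega-\operatorname{Ein}(\omega)>0.
$$
Differentiation gives
$$
x\Gamma'(x)=-rz+(r-e^{-\omega})\zeta(\omega)=r(1-e^{-z})\{\zeta(\omega)-\zeta(z)\}.
$$
This has the sign of $\omega-z=\log(x/y)$. Thus $\Gamma$ is minimized at $x=y$, where it equals $V(y)$. ∎

### C.2 Proof of Theorem 3

**The inequality.** We may assume $\mathrm{D_{path}}(P,Q)<\infty$. Then, for $P$-almost every history, the conditional law of $x_t$ under $Q$ has a density $r_t$ with respect to that under $P$. By induction, $Q\ll P$ with density $r_0\cdots r_T$.

Given the history, the $P$-expectation of $r_t$ is $1$, and that of $\xi(r_t)$ is the conditional KL divergence. Fix $u>0$ and put $a=e^{\operatorname{Ein}(u)}$. Apply (16) with $x=ar_0\cdots r_{t-1}$ and $r=r_t$, take conditional expectations, and sum over $t$. This gives
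$$
\mathbb E_PV\Big(a\frac{\mathrm dQ}{\mathrm dP}\Big)\le u-1+e^{-u}+\mathrm{D_{path}}(P,Q).\tag{17}
$$
For $v>u$, the tangent to $V$ at $e^{\operatorname{Ein}(v)}$ gives, for all $x\ge0$,
$$
V(ax)\ge u\exp\Big(\int_u^v\frac{e^{-w}}w\,\mathrm dw\Big)\,x-(1-e^{-v}).\tag{18}
$$

Choose $u$ as in (4) and $v=u/p$. The coefficient of $x$ in (18) is then $u/q$. Use (18) on $B$ and $V\ge0$ on its complement. The left side of (17) is then at least $u-p(1-e^{-v})$. Rearranging proves $\mathrm{D_{path}}(P,Q)\ge\mathrm d_\star(p,q)$.

**Sharpness.** Take a uniform grid $u=w_0<\dots<w_T=v$. Both chains start at $1$, and $0$ is absorbing. At step $t$, the chain remains at $1$ with probability $e^{-\alpha_t}$ under $P$ and $e^{-\beta_t}$ under $Q$, where
$$
\alpha_t=\int_{w_{t-1}}^{w_t}\frac{\mathrm dw}w,\qquad\beta_t=\int_{w_{t-1}}^{w_t}\frac{e^{-w}}w\,\mathrm dw.
$$
Then $P(x_t=1)=u/w_t$, so $P(x_T=1)=p$. By (4), $Q(x_T=1)=q$.

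The conditional KL divergence is zero at state $0$. At state $1$, uniformly in $t$, it equals
$$
\beta_t\log(\beta_t/\alpha_t)-\beta_t+\alpha_t+O(T^{-2})=\alpha_t\,\xi(e^{-w_t})+O(T^{-2}).
$$
Hence $\mathrm{D_{path}}(P,Q)$ converges to
$$
\int_u^v\frac u{w^2}(1-e^{-w}-we^{-w})\,\mathrm dw=u\Big[-\frac{1-e^{-w}}w\Big]_u^v=\mathrm d_\star(p,q).\qquad∎
$$

### C.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $1/2\le\delta<1$, $u=\log\frac1{1-\delta}$, and $E_1(u)=\int_u^\infty e^{-w}w^{-1}\mathrm dw$. We use the classical identity $\operatorname{Ein}(u)=E_1(u)+\log u+\gamma$, where $\gamma<0.578$ is Euler's constant. The alternating series bound
$$
\operatorname{Ein}(w)\ge w-w^2/4+w^3/18-w^4/96\qquad(0\le w\le1)
$$
shows that $\operatorname{Ein}(u)\ge\operatorname{Ein}(\log2)>0.58$. Hence $\alpha:=ue^{E_1(u)}\ge1$.

Letting $v\to\infty$ in (18) gives $V(ax)\ge(\alpha x-1)_+\ge\alpha(x-1)_+$. If $\mathrm{D_{path}}(P,Q)\le\delta$, then (17) yields $\alpha\,\mathrm{TV}(P,Q)\le u$. Thus $\Psi(\delta)\le e^{-E_1(u)}$.

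Conversely, keep $u$ fixed, let $p\downarrow0$, and define $q$ by (4). Then $q-p\to e^{-E_1(u)}$. Since $\mathrm d_\star(p,q)<\delta$, the chains of Theorem 3 have $\mathrm{D_{path}}\le\delta$ for large $T$. This proves the formula. The last claim follows because $\Psi$ is nondecreasing and the formula tends to $1$ as $\delta\uparrow1$. ∎

**Corollary 2.** In a locally normalized model, $\bar Z_t$ is a positive martingale. Let $\mathbf Q$ be the law of the entire run, and let $\mathrm d\mathbf P=\bar Z_T\,\mathrm d\mathbf Q$. Then $\mathrm{Err}=2\,\mathrm{TV}(\mathbf P,\mathbf Q)$.

Treat the resampling at time $t-1$ and the moves at time $t$ as one transition. Its conditional density ratio is $\bar Z_t/\bar Z_{t-1}$, a weighted average of the potentials with conditional mean $1$. By convexity of $\chi(z)=z-1-\log z$ and (1),
$$
\mathrm{D_{path}}(\mathbf P,\mathbf Q)=\sum_t\mathbb E\big[\bar Z_{t-1}\,\chi(\bar Z_t/\bar Z_{t-1})\big]\le\sum_t\mathbb E\sum_n\tilde W_{t-1}^n\,\chi\big(g_t(\tilde x_{t-1}^n,x_t^n)\big)=\mathcal J.
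$$
Hence $\mathrm{Err}\le2\Psi(\delta)$.

For sharpness, take the chains used in the proof of Corollary 1. Let $K_t$ be the kernels of $Q$, and let $\pi_t$ and $L_{t-1}$ be the marginals and backward kernels of $P$. This model is locally normalized and has $\mathcal J=\mathrm{D_{path}}(P,Q)$. With $N=1$, its error equals $2\,\mathrm{TV}(P,Q)$. ∎
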